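\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}{\par\noindent{\it Proof.} }{\hfill$\square$\par\medskip}
\newcommand{\G}{\mathrm{G}}
\newcommand{\V}{\mathrm{V}}
\newcommand{\Q}{\mathrm{Q}}
\newcommand{\PP}{\mathrm{P}}

\title{\bf Communication Classes of Multi-Valued\\ and Boolean Gossip Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Wu, Qi, Proutiere and Shi counted the communication classes of positive Boolean gossip over a connected graph, and proposed extending the analysis to more than two values. We give this extension. For positive gossip with $q\geq2$ values in which one node updates at a time, we obtain an exact formula for the number of classes over every connected graph. It is the chromatic polynomial plus explicit terms determined by the blocks and the paths of bridges. These terms add up to $2^q-1$ whenever some node has degree greater than $q$, and this degree bound is sharp. Whether two states communicate can be decided in polynomial time, while counting the classes is \#P-hard for each fixed $q\geq3$. For two values and connected graphs with at least three nodes, we also count the classes for each of the $2^{16}-1$ nonempty sets of Boolean rules, whether one or both of the interacting nodes update. When both update, the count depends on the graph only through its number of nodes and whether it is bipartite.
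\end{abstract}

\section{Introduction}

\subsection{Background}
Networks whose nodes hold finitely many values are standard models of gene regulation \cite{Kauffman} and of competing opinions \cite{HL}. With random updates they are finite Markov chains, and a basic question is which states can be reached from each other. The state space is exponentially large, so a useful answer has to be phrased in terms of the interaction graph.

Li, Wu, Qi, Proutiere and Shi \cite{Li} gave such an answer for Boolean gossip with the rules AND and OR. Their Theorem~1 counts $2n$ communication classes on a path with $n$ nodes, $m+3$ on a cycle of length $2m$, and $m+2$ on a cycle of length $2m+1$. On any other connected graph it counts $5$ or $3$ classes, according as the graph is bipartite or not. The theorem concerns two values and one set of rules. We remove each of these two restrictions in turn.

\subsection{The Model}
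Throughout, $\G=(\V,\mathrm E)$ is a connected simple graph with $n\geq 2$ nodes. Node $i$ holds a value $x_i(t)\in\Q=\{0,\dots,q-1\}$, where $q\geq2$. Let $\mathsf C$ be a nonempty set of binary operations on $\Q$. At each time an ordered pair $(i,j)$ of neighbours and two operations $\odot,\odot'\in\mathsf C$ are drawn independently, from fixed distributions giving every choice positive probability. In the {\it one-sided} process
\begin{equation}\label{one}
x_i(t+1)=x_i(t)\odot x_j(t),
\end{equation}
and in the {\it two-sided} process
\begin{equation}\label{two}
x_i(t+1)=x_i(t)\odot x_j(t),\qquad x_j(t+1)=x_j(t)\odot' x_i(t).
\end{equation}
All other nodes keep their values. The {\it positive} rule set is $\mathsf C_{\rm pst}=\{\max,\min\}$, which for $q=2$ consists of OR and AND.

\subsection{Induced Markov Chain}
Each process is a Markov chain on $\Q^{\V}$. A state $y$ is {\it accessible} from $x$ if some finite, possibly empty, sequence of transitions of positive probability leads from $x$ to $y$. Mutually accessible states {\it communicate}, and the resulting equivalence classes are the {\it communication classes}. A state is {\it proper} if neighbours always hold different values. The number of proper states is the chromatic polynomial $\PP(\G,q)$.

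The distinction between (\ref{one}) and (\ref{two}) matters. Theorem~1 of \cite{Li} is stated for (\ref{two}), but its proof uses that at most one node changes in a step (see Lemma~2 there). Under (\ref{two}) the positive rules can turn $01$ into $10$, and there are then exactly three classes on every connected graph. The counts quoted above are correct for (\ref{one}), and we read that theorem as a statement about (\ref{one}). Both processes are treated here.

\subsection{Related Work}
The one-sided positive process has the same possible transitions as the voter model \cite{HL} with $q$ opinions. For $q=2$ its classes were found in \cite{Li}, whose conclusion proposes the multi-valued problem. For general rules, \cite{Li} determines when the Boolean chain is absorbing but does not count its classes.

Our method uses sliding puzzles on graphs, whose theory is known. Wilson \cite{Wilson} solved the case of one hole on a $2$-connected graph. Kornhauser, Miller and Spirakis \cite{KMS} treated arbitrary graphs and any number of holes, and Goraly and Hassin \cite{GH} treated coloured pebbles. Brunck and Kwan \cite{BK} gave a new proof and counted the components of the labelled puzzle. Horv\'ath, Nehaniv and Podoski \cite{HNP} determined the same permutation groups as maximal subgroups of the flow semigroup, which is generated by copying along edges. The decompositions along blocks and paths of bridges used below come from these works. They do not by themselves count the gossip classes, because copying can create and destroy pebbles, and equal values can merge. What we add is a normal form for this irreversible dynamics, together with a description of which pebbles can become adjacent.

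Reachability under general pairwise rules was studied by Alaniz et al.\ \cite{Alaniz}. They give polynomial algorithms for two values and a single reaction, and prove PSPACE-completeness for a system with four values. A simple description covering all rules and all $q$ is therefore not to be expected.

\subsection{Contributions and Paper Organization}
Section~\ref{sec:pos} gives the number of classes of one-sided positive gossip for every $q$ and every connected graph (Theorem~\ref{thm:count}), followed by its structural and algorithmic consequences (Theorem~\ref{thm:cons}). Section~\ref{sec:gen} counts the classes for every Boolean rule set, under both processes, when $n\geq3$ (Theorem~\ref{thm:bool}). Section~\ref{sec:con} concludes. Theorems~\ref{thm:count} and~\ref{thm:cons} are proved in the Appendix.

\section{Positive Multi-Valued Gossiping}\label{sec:pos}
Let $\mathsf C=\mathsf C_{\rm pst}$. The two-sided process is easy to describe. It can exchange the values of two neighbours or copy one onto the other, and it never creates a new value. Hence two states communicate exactly when they use the same set of values.

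In the one-sided process, the only nontrivial transition is that a node copies the value of a neighbour. Let $\chi_q(\G)$ be the number of communication classes of this process.

\subsection{Graph Quantities}
We set $\binom ab=0$ unless $0\leq b\leq a$. For $k\geq2$ put
\[
\nu_k(q)=\frac1k\sum_{d\mid k}\varphi(k/d)\big[(q-1)^d+(-1)^d(q-1)\big],
\]
where $\varphi$ is Euler's function. By Burnside's lemma, $\nu_k(q)$ counts the words of length $k$ over $q$ letters, up to rotation, in which cyclically consecutive letters differ.

\medskip\noindent{\it Blocks.} A block of $\G$ is a bridge or a maximal $2$-connected subgraph. Let $\theta_0$ be the graph formed by a hexagon and a seventh node joined to two opposite nodes. For a block $B$ with $|B|$ nodes and for $1\leq j\leq |B|-1$, define
\[
w_B(j)=\sum_{i=0}^j(-1)^{j-i}\binom ji\nu_{|B|-1}(i)\qquad\text{if $B$ is a cycle.}
\]
If $B$ is not a cycle, put $w_B(j)=0$ for $j<|B|-1$, and
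\[
w_B(|B|-1)=\begin{cases}6&\text{if }B=\theta_0,\\ 2&\text{if $B$ is bipartite and }|B|\geq3,\\ 1&\text{otherwise.}\end{cases}
\]
Order the blocks as $B_1,\dots,B_b$ so that each $B_l$ with $l\geq2$ meets the union of the earlier ones in a single node $c_l$. Define
\begin{equation}\label{N1}
N_1=\sum_{j_1,\dots,j_b}\ \prod_{l=1}^b w_{B_l}(j_l)\binom{q-\sigma_l}{j_l},\qquad \sigma_l=\sum_{r<l,\ c_l\in B_r}j_r,
\end{equation}
where $1\leq j_l\leq|B_l|-1$ and $\sigma_1=0$.

\medskip\noindent{\it Threads.} A {\it corridor} is a path whose edges are bridges and whose interior nodes have degree two in $\G$. A {\it thread} is a maximal corridor with at least one edge. Every bridge lies in exactly one thread.

\begin{definition}\label{def:tree}
Let $2\leq h\leq n-1$. Call a thread with $\ell$ edges {\em long} if $\ell\geq h-1$. Deleting the edges and interior nodes of all long threads leaves components called {\em cores}. Form the tree whose vertices are the cores and whose edges are the long threads, and subdivide the edge of each long thread by $\ell-h+1$ new vertices. The result is the tree $T_h$, and its vertices are called {\em cells}. A subdividing cell $t$ has weight $m_t=1$. A core $K$ incident with $d_K$ long threads has weight
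\[
m_K=|K|-1+(d_K-1)(h-1).
\]
\end{definition}

Root $T_h$ at any cell $o$, write $t^-$ for the parent of $t$, and define
\begin{equation}\label{Nh}
N_h=\binom q{m_o}\prod_{t\neq o}\binom{q-m_{t^-}}{m_t}.
\end{equation}
This is the number of ways to give each cell $t$ a set of $m_t$ values so that adjacent cells receive disjoint sets. If there is no long thread, then $N_h=\binom q{n-h}$.

\subsection{Communication Classes}
\begin{theorem}\label{thm:count}
For one-sided positive gossip with $q\geq2$ values over a connected graph $\G$, there hold
\begin{itemize}
\item[(i)] $\displaystyle\chi_q(\G)=\PP(\G,q)+q+\sum_{k=2}^{n-1}\nu_k(q)$, if $\G$ is a cycle;
\item[(ii)] $\displaystyle\chi_q(\G)=\PP(\G,q)+\sum_{h=1}^{n-1}N_h$, with $N_h$ given by (\ref{N1}) and (\ref{Nh}), if $\G$ is not a cycle.
\end{itemize}
\end{theorem}

The proof also identifies the classes, and this gives the following consequences.

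\begin{theorem}\label{thm:cons}
For the same process, the following statements hold.
\begin{itemize}
\item[(i)] If $\G$ has a node of degree at least $q+1$, then
\begin{equation}\label{generic}
\chi_q(\G)=\PP(\G,q)+2^q-1 .
\end{equation}
In this case each proper state is a class by itself, and two other states communicate if and only if they use the same set of values. A tree with $n\geq q+2$ satisfies (\ref{generic}) only if it has such a node.
\item[(ii)] In time polynomial in $n$ and $\log q$, one can decide whether two given states communicate, and one can compute $\chi_q(\G)-\PP(\G,q)$.
\item[(iii)] For each fixed $q\geq3$, computing $\chi_q(\G)$ is \#P-hard.
\end{itemize}
\end{theorem}

\noindent{\it Example 1.} On a path, $N_h=q(q-1)^{n-h-1}$, so $\chi_q(\G)=\sum_{k=1}^nq(q-1)^{k-1}$. For $q=2$ this is $2n$. Also $\nu_k(2)$ is $1$ for even $k$ and $0$ for odd $k$, which gives the counts of \cite{Li} for cycles. Every other connected graph has a node of degree at least $3$, and (\ref{generic}) gives $\PP(\G,2)+3\in\{3,5\}$. Thus Theorem~1 of \cite{Li} is the case $q=2$.

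\medskip\noindent{\it Example 2.} Let $\G$ be the star with three leaves and let $q=3$. Then $\PP(\G,3)=24$ and $(N_1,N_2,N_3)=(6,3,3)$, so $\chi_3(\G)=36$. The six classes counted by $N_1$ have three different values on the leaves, and only the centre changes within each class.

\medskip\noindent{\it Example 3.} Let $\G$ be the six-node tree with two adjacent nodes of degree three, and let $q=4$. The tree $T_2$ has two adjacent cells of weight $2$ and four cells of weight $0$, so $N_2=6$. Altogether $\chi_4(\G)=972+144+6+4+6+4=1136$.

\subsection{Directed Interactions}
Suppose that $i$ may copy $j$ only when $(i,j)$ is an arc of a strongly connected digraph. Such a step replaces $x$ by $x\circ e_{ij}$, where $e_{ij}:\V\to\V$ sends $i$ to $j$ and fixes every other node. By a lemma of Nehaniv and Rhodes \cite[Lemma 4]{HNP}, these maps generate the same semigroup as the maps for both orientations of all the arcs. Theorems~\ref{thm:count} and~\ref{thm:cons} therefore hold in this setting too, with $\G$ the underlying undirected graph.

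\section{General Boolean Dynamics}\label{sec:gen}
Now let $q=2$. We allow any {\it symmetric edge rule}: a step selects an edge and rewrites its two values, and the set of possible rewritings is the same on all edges and is invariant under exchanging the two ends. Both processes are of this kind for every $\mathsf C$. Indeed, put $A_{ab}=\{a\odot b:\odot\in\mathsf C\}$. The possible results of the pair $(a,b)$ form the set $A_{ab}\times A_{ba}$ under (\ref{two}), and the set $(A_{ab}\times\{b\})\cup(\{a\}\times A_{ba})$ under (\ref{one}).

The {\it type} of an edge is the number of its ends holding $1$. Let $D$ be the digraph on $\{0,1,2\}$ with an arc $a\to b$, for $a\neq b$, when an edge of type $a$ can become one of type $b$ in one step. The rule {\it has swaps} if it can turn $01$ into $10$ in one step. By symmetry, these data determine all possible transitions between distinct states.

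Two types are {\it comparable} if $D$ has a directed path from one to the other. They are {\it equivalent}, written $a\equiv b$, if it has paths both ways. We call $D$ {\it monotone} if its arcs all increase the type or all decrease it; this includes the case of no arcs.

\subsection{Main Results}
\begin{theorem}\label{thm:bool}
Let $\G$ be connected with $n\geq3$, and put $\beta=2$ if $\G$ is bipartite and $\beta=0$ otherwise. The number of communication classes of any symmetric Boolean edge rule is given by the following table.
\begin{center}\small
\begin{tabular}{c|l|c|c}
 & Condition on $D$ & No swaps & Swaps\\ \hline
(i) & $0\equiv1\equiv2$ & $1$ & $1$\\
(ii) & $1$ is equivalent to exactly one of $0,2$ & $2$ & $2$\\
(iii) & $0\equiv2$, and $1$ is not comparable to them & $n+1$ if $\beta=2$; else $2$ & $2$\\
(iv) & $0\equiv2\not\equiv1$, and $1$ is comparable to them & $1+\beta$ & $1$\\
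(v) & monotone & $2^n$ & $n+1$\\
(vi) & acyclic, not monotone, $0,2$ not comparable & $\chi_2(\G)$ & $3$\\
(vii) & acyclic, not monotone, $0,2$ comparable & $2+\beta$ & $2$
\end{tabular}
\end{center}
Case (vi) without swaps never occurs for the two-sided process. Hence, for each of the $2^{16}-1$ rule sets, the number of classes of that process depends on $\G$ only through $n$ and $\beta$.
\end{theorem}

\noindent{\it Example 4.} Consider the two-sided process. For $\mathsf C=\{{\rm XOR}\}$ the digraph is $1\to2\to0$ and there are no swaps, so there are $2+\beta$ classes. For the single rule $a\odot b=1-b$ the only moves are $00\leftrightarrow11$, so there are $n+1$ classes on a bipartite graph and $2$ on any other.

\subsection{Key Lemma}
An edge {\it agrees} if its ends hold equal values.

\begin{lemma}\label{lem:key}
Under the moves $01\to00$, $01\to11$ and $11\to00$, every state with an agreeing edge is accessible from the all-one state.
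\end{lemma}
\begin{proof}
Reverse time. A node that agrees with a neighbour may then flip, and $00$ may become $11$. We must reach the all-one state. Work in a spanning tree containing an agreeing edge.

If $uv$ agrees and $vw$ is another tree edge, then $vw$ agrees either already or after flipping $v$. Repeating this, we make an edge $zv$ agree, where $z$ is a leaf. We then set this edge to $11$. If the tree has no other edge, we are done. Otherwise make another tree edge at $v$ agree, flipping only $v$ if necessary. Delete $z$, which holds $1$, and apply induction to the smaller tree.
\end{proof}

\subsection{Proof of Theorem \ref{thm:bool}}
The seven cases are exhaustive and disjoint. Replacing $D$ by its transitive closure does not affect accessibility, since several moves can be made on the same edge. Complementing all values, or reversing all moves, affects neither the case nor the number of classes.

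Call the number of ones in a state its {\it size}. If swaps are available along a spanning tree, all states of the same size communicate. We can then place two chosen ones or zeros, or one of each, on any chosen edge.

\medskip\noindent{\it Cases (i) and (ii).} We may assume $1\equiv2$. The moves $01\to11\to10$ produce swaps, and sizes $s$ and $s+1$ communicate for $1\leq s<n$. So the nonzero states all communicate. If $0\equiv1$, the zero state joins them. Otherwise either no arc enters type $0$ or no arc leaves it, and the zero state is a class by itself.

\medskip\noindent{\it Case (iii).} Apart from swaps, the moves are $00\leftrightarrow11$. With swaps, the classes are given by the parity of the size. Without swaps we use the standard change of variables for dimer deposition and evaporation (see \cite{BGS}): choose a spanning tree and complement the values on one side of its bipartition. On edges joining the two sides, including all tree edges, the moves become swaps. On the other edges they remain $00\leftrightarrow11$. If $\G$ is bipartite, the classes are the $n+1$ transformed sizes. Otherwise they are again the two parities.

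\medskip\noindent{\it Case (iv).} After reversal if necessary, $1\to0$ and $1\to2$, and no arc enters $1$. Suppose first that there are swaps or that $\G$ is not bipartite. By (iii), states of equal parity communicate. Since $n\geq3$, there are nonconstant states of both parities, and the move $01\to00$ changes their parity. So there is one class.

Now suppose that $\G$ is bipartite and there are no swaps. Every move creates an agreeing edge, so each of the two proper states is a class by itself. In the variables of (iii) these states have sizes $0$ and $n$, and the moves are swaps, $00\to01$ and $11\to01$. These moves connect the sizes $1,\dots,n-1$ in both directions. So there are three classes.

\medskip\noindent{\it Case (v).} The size is monotone along trajectories, and only swaps preserve it. The classes are thus single states without swaps, and the $n+1$ sizes with swaps.

\medskip\noindent{\it Cases (vi) and (vii).} There are an increasing arc and a decreasing arc, and they are not opposite. The six possible pairs are
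\[
0\to1\leftarrow2,\quad 2\to0\to1,\quad 0\to2\to1,\quad 0\leftarrow1\to2,\quad 1\to2\to0,\quad 1\to0\to2 .
\]
After reversal and closure we therefore have $1\to0$ and $1\to2$, and no arc enters $1$. In case (vi) these are the only arcs. Without swaps we obtain the copying process of Section~\ref{sec:pos}. With swaps the two constant states are absorbing, and all other states communicate.

In case (vii) we may assume $2\to0$. The zero state is absorbing, and every other state leads to the all-one state. By Lemma~\ref{lem:key}, the nonzero states with an agreeing edge all communicate. Without swaps, each proper state is a class by itself, which gives $2+\beta$ classes. With swaps, a proper state can be rearranged to have an agreeing edge because $n\geq3$, which gives $2$ classes.

\medskip
Finally, in case (vi) the original digraph is $0\leftarrow1\to2$ or $0\to1\leftarrow2$. For the two-sided process, the first forces $0\in A_{10}$ and $1\in A_{01}$, so the rule has swaps. The second is impossible, because $0\to1$ forces $1\in A_{00}$ and hence $0\to2$. \hfill$\square$

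\section{Conclusions}\label{sec:con}
We counted the communication classes of positive gossip with any number of values, and of Boolean gossip with any set of rules on at least three nodes, over connected graphs. In the one-sided positive process, the exceptional role of paths and cycles for two values is an instance of a general threshold at degree $q+1$. Below that threshold, blocks and paths of bridges can contribute further classes. We have not treated directed networks that are not strongly connected.

\section*{Appendix. Proofs of Theorems \ref{thm:count} and \ref{thm:cons}}
We first show that communication classes correspond to certain classes of a sliding puzzle. We then count those classes on cycles, on other graphs with one hole, and on other graphs with several holes.

\subsection*{A.1 Reduced states}
A {\it partial state} assigns values to a nonempty subset of $\V$. We picture a pebble carrying the value at each node of this subset, and call the other nodes {\it holes}. There are three operations.
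\begin{itemize}
\item A {\it slide} moves a pebble to an adjacent hole.
\item A {\it split} puts a copy of a pebble in an adjacent hole.
\item An {\it erasure} removes a pebble, leaving at least one.
\end{itemize}
Write $p\Rightarrow p'$ if $p'$ can be obtained from $p$ by splits and erasures. A slide is a split followed by an erasure. Slides are reversible, and their equivalence classes are the {\it slide classes}.

\begin{definition}
Two pebbles {\em meet} if some sequence of slides, possibly empty, makes them adjacent. A partial state is {\em reduced} if no two pebbles of equal value meet.
\end{definition}

Being reduced is a property of the slide class. The next proof traces pebbles back to their ancestors, as in the duality of the voter model \cite{HL}.

\begin{lemma}\label{lem:anc}
If $p\Rightarrow p'$ and $p'$ is reduced, then $p'$ is slide equivalent to a restriction of $p$.
\end{lemma}
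\begin{proof}
We first show, for arbitrary $p'$, that $p'$ can be obtained from a restriction of $p$ by splits and slides. Use induction on the number of operations, and let the first one turn $p$ into $p_1$. By induction, $p'$ is obtained by splits and slides from a restriction $r$ of $p_1$. If $r$ is a restriction of $p$, we are done. Otherwise the first operation is a split from $u$ to $v$, and $v$ is occupied in $r$. If $u$ is also occupied in $r$, then $r$ arises from a restriction of $p$ by that split. If not, it arises from one by the slide from $u$ to $v$.

Suppose the resulting sequence contains a split. After its last split there are adjacent pebbles of equal value, and only slides follow. This is impossible when $p'$ is reduced.
\end{proof}

\begin{lemma}\label{lem:red}
Starting from a state $x$, repeatedly erase one of two pebbles of equal value that meet, until a reduced partial state $x^*$ remains. The map sending $x$ to the slide class of $x^*$ is well defined. It induces a bijection from communication classes to slide classes of reduced partial states.
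\end{lemma}
\begin{proof}
For states $x$ and $y$, the state $y$ is accessible from $x$ if and only if $x\Rightarrow y$. Indeed, copying is an erasure followed by a split. Conversely, along a sequence of splits and erasures we can maintain a state extending the current partial state, by copying at each split and doing nothing at each erasure.

Suppose two pebbles of equal value meet. Slide until they are adjacent, erase the chosen one, and undo the slides of the remaining pebbles. The net effect is to erase the chosen pebble, and every step can be undone by a slide or a split. Hence $x\Rightarrow x^*\Rightarrow x$.

So $x$ and $y$ communicate if and only if $x^*\Rightarrow y^*\Rightarrow x^*$. By Lemma~\ref{lem:anc}, two reduced partial states related in this way have equally many pebbles and are slide equivalent. The converse is clear. This shows that the map is well defined and injective on classes. Finally, any reduced $p$ extends by splits to a state $x$ with $p\Rightarrow x\Rightarrow p$, so the map is surjective.
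\end{proof}

With no holes there are no slides, and the reduced partial states are the proper states. They contribute $\PP(\G,q)$ classes. It remains to count the reduced slide classes with $h$ holes for $1\leq h\leq n-1$. We often use the following fact.
\begin{itemize}
\item[(F)] In a connected graph, slides can change the set of occupied nodes into any other set of the same size.
\end{itemize}
To see this, note that the transposition of the ends of an edge acts on the occupied set either trivially or as a slide, and that these transpositions generate the symmetric group.

\subsection*{A.2 Cycle graph}
Consider $k$ pebbles on a cycle with at least one hole. Slides preserve their cyclic order. Conversely, the pebbles can be packed into an arc, the whole pattern can be advanced by one step, and the front pebble of the arc can be moved round to the back. So a slide class is a word of length $k$ up to rotation, and two pebbles meet exactly when they are cyclically consecutive. There are $q$ reduced classes for $k=1$ and $\nu_k(q)$ for $k\geq2$. Together with Lemma~\ref{lem:red}, this proves Theorem~\ref{thm:count}(i).

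\subsection*{A.3 One hole}
We use Wilson's theorem \cite[Theorem 2]{Wilson}, in the form stated in \cite[Theorem 1(4)]{HNP}. Let $B$ be $2$-connected and not a cycle, with one hole. Consider the permutations of the $|B|-1$ pebbles produced by sequences of slides that return the hole to its place. They form the group $PGL_2(5)$, of order $120$ and sharply $3$-transitive on six points, if $B=\theta_0$. They form the alternating group if $B$ is bipartite, and the symmetric group in all other cases.

Each of these groups is $2$-transitive, since a bipartite $B$ of this kind has at least five nodes. So any two pebbles meet, and a reduced partial state on $B$ with one hole uses $|B|-1$ distinct values. For a given set of values, the number of classes is the index of the group, namely $6$, $2$ or $1$.

A bridge with one hole carries a single pebble. Cycles are covered by A.2 and inclusion--exclusion. Thus, for every block $B$, the number $w_B(j)$ counts the reduced slide classes on $B$ with one hole that use exactly a given set of $j$ values. In every case the group is transitive on the pebbles.

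Now let $\G$ have one hole, at $r$. For a block $B$, each component of $\G-\mathrm E(B)$ contains exactly one node of $B$. Let $e(B)$ be the one in the component of $r$. The sets $B\setminus\{e(B)\}$ partition $\V\setminus\{r\}$. We say that the pebbles on $B\setminus\{e(B)\}$ {\it belong} to $B$. They form the {\it local state} of $B$, in which $e(B)$ is regarded as a hole.

\begin{lemma}\label{lem:one}
Slide classes of $\G$ with one hole correspond bijectively to choices of a local slide class for every block. Such a class is reduced if and only if all its local classes are reduced and distinct blocks sharing a node use disjoint sets of values.
\end{lemma}
\begin{proof}
A slide along an edge of $B$ is a slide of the local state of $B$. For any other block $B'$ it takes place inside one component of $\G-\mathrm E(B')$, so it changes neither $e(B')$ nor the local state of $B'$. The local classes are therefore invariant, and each pebble always belongs to the same block.

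Conversely, fix the position $r$ of the hole. Move the hole to $e(B)$ along a path in $\G-\mathrm E(B)$, perform any slides in $B$ that return it to $e(B)$, and retrace the path. This changes only the local state of $B$. So the blocks can be adjusted independently. Every choice of local classes occurs, and the first statement follows.

Suppose two pebbles occupy the ends of an edge of $B$. One of these ends is not $e(B)$, so one pebble belongs to $B$. The other belongs to $B$, in which case the two meet locally, or to a block sharing a node with $B$. Conversely, a local meeting is realized in $\G$ by bringing the hole into the block. If distinct blocks $B,B'$ share a node $c$, put the hole at $c$. By transitivity, any pebble of $B$ and any pebble of $B'$ can be brought to neighbours of $c$. One more slide makes them adjacent. This proves the second statement.
\end{proof}

Choose the local classes in the order $B_1,\dots,B_b$, with $B_l$ using $j_l$ values. The earlier blocks that meet $B_l$ are those containing $c_l$. Their value sets are pairwise disjoint and have total size $\sigma_l$. This leaves $w_{B_l}(j_l)\binom{q-\sigma_l}{j_l}$ choices for $B_l$. The number of reduced classes with one hole is therefore $N_1$.

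\subsection*{A.4 Several holes}
Assume that $\G$ is not a cycle and that there are $h$ holes, with $2\leq h\leq n-1$. Until Lemma~\ref{lem:many} we ignore the values and give the $n-h$ pebbles distinct labels.

\medskip\noindent{\it Gates and regions.} A {\it gate} is a corridor with exactly $h$ nodes. A long thread $v_0\dots v_\ell$ contains the gates $v_i\dots v_{i+h-1}$ for $0\leq i\leq\ell-h+1$. These correspond, in order, to the edges of $T_h$ along that thread.

Each cell $t$ has a {\it region} $R_t\subseteq\V$. For a subdividing cell it is the union of the two gates at $t$. For a core $K$ it is the union of $K$ and the gates at $K$. In both cases $R_t$ is connected and
\[
|R_t|=m_t+h .
\]

Deleting the edges and interior nodes of a gate $J$ leaves two components. Removing the ends of $J$ from them gives two possibly empty sets $L$ and $L'$, the {\it sides} of $J$. They match the two sides of the corresponding edge of $T_h$, and $|L|+|L'|=n-h$. The following properties are immediate from the construction.
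\begin{itemize}
\item[(a)] If the cell $t$ is on the $L$ side of $J$, then $R_t\subseteq L\cup J$.
\item[(b)] The set $\V\setminus R_t$ is the union of the sides facing away from $t$ of the gates at $t$.
\item[(c)] If $J$ is a gate at $t$, then $R_t$ contains $J$ and all neighbours of $J$ on the side of $t$.
\end{itemize}

List first the pebbles in $L$, then those on $J$ in order from $L$ to $L'$, and then those in $L'$. {\it Assign} the first $|L|$ pebbles to $L$ and the remaining $|L'|$ to $L'$. A pebble lying in a side is assigned to that side, so the order within the sides is irrelevant. For any slide, the same list can be used before and after it. The assignment is therefore invariant under slides. We say that $J$ {\it separates} two pebbles assigned to different sides. If a side contains no hole, the pebbles assigned to it are exactly those lying in it.

Let $\Pi_t$ be the set of pebbles assigned towards $t$ by every gate at $t$. By (F), all holes can be moved into $R_t$. Whenever they are all in $R_t$, property (b) shows that
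\begin{equation}\label{Pi}
\Pi_t\text{ is the set of pebbles lying in }R_t .
\end{equation}
Thus $|\Pi_t|=m_t$. By (a), a pebble of $\Pi_t$ is assigned towards $t$ by every gate of $\G$, so the sets $\Pi_t$ are disjoint. They cover all pebbles, because each pebble orients the edges of $T_h$, and an oriented finite tree has a sink. In particular $\sum_tm_t=n-h$, and two pebbles lie in different sets $\Pi_t$ exactly when some gate separates them.

\medskip\noindent{\it Exchanging pebbles.} As in \cite{ADK}, call two pebbles {\it exchangeable} if some sequence of slides interchanges them and returns all others to their places. Relabelling commutes with slides. Hence the relabellings that preserve a given slide class form a group, and exchangeability means that this group contains the transposition. So exchangeability is invariant under slides and is transitive.

\begin{lemma}\label{lem:local}
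(i) If a connected subgraph has a node of degree at least three in that subgraph and carries exactly two pebbles, they are exchangeable.

(ii) If an induced cycle $Z$ contains all the holes and at least one pebble, then all pebbles on $Z$ or adjacent to $Z$ are pairwise exchangeable.
\end{lemma}
\begin{proof}
(i) By (F), move the pebbles to two neighbours of that node. Exchange them using the node itself and a third neighbour.

(ii) Let $z\notin Z$ be adjacent to $w\in Z$, and let $\gamma$ be the pebble at $z$. Such a node exists, since $Z$ is induced and $\G$ is connected and is not a cycle. Let $\delta$ be any pebble on $Z$. Since $Z$ has at least two holes, we can empty both neighbours of $\delta$ on $Z$ by applying (F) to the rest of $Z$. Then rotate the pattern until $\delta$ is at $w$. Part (i), applied to $w$, $z$ and the two neighbours of $w$ on $Z$, shows that $\gamma$ and $\delta$ are exchangeable. Transitivity completes the proof.
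\end{proof}

\begin{lemma}\label{lem:meet}
Suppose that pebbles $\alpha\in\Pi_t$ and $\alpha'\in\Pi_u$ meet. If $t\neq u$, then $t$ and $u$ are adjacent in $T_h$. If $t=u$, the two pebbles are exchangeable.
\end{lemma}
\begin{proof}
Make the pebbles adjacent, and let $W$ be the set of their two positions. While there is a hole outside $W$, take a shortest path from $W$ to such a hole. Shift the pebbles in the interior of the path one step towards the hole, and add to $W$ the node of the path next to $W$, which is now empty. We end with a connected set $W$ of $h+2$ nodes, containing all the holes and only the pebbles $\alpha,\alpha'$.

\smallskip\noindent{\it The case $t\neq u$.} Some gate $J$ assigns $\alpha$ to $L$ and $\alpha'$ to $L'$. If $W$ missed $L$, then $L$ would be full and would hold all pebbles assigned to it, contrary to $\alpha$ lying in $W$. So $W$ meets $L$, and likewise $L'$. Being connected and of size $h+2$, it consists of $J$ and one neighbour of $J$ in each side. Slide the two pebbles to these neighbours. All holes are now on $J$. By (c) and (\ref{Pi}), $t$ and $u$ are the two ends of the edge of $T_h$ corresponding to $J$.

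\smallskip\noindent{\it The case $t=u$.} If the induced graph $\G[W]$ has a node of degree at least three or is a cycle, apply Lemma~\ref{lem:local}. Otherwise it is a path $w_0\dots w_{h+1}$. Slide the two pebbles to its ends.

Suppose that some $w_i$ with $2\leq i\leq h-1$ has a neighbour $z\notin W$. Apply Lemma~\ref{lem:local}(i) to $\{w_0,\dots,w_h,z\}$ and to $\{w_1,\dots,w_{h+1},z\}$. Both $\alpha$ and $\alpha'$ are exchangeable with the pebble at $z$, and hence with each other.

Otherwise all interior nodes of the path $J=w_1\dots w_h$ have degree two. This path is not a gate, since it would separate $\alpha$ from $\alpha'$. So one of its edges lies on a cycle, and that cycle contains all of $J$. Let $Z$ be a shortest cycle containing the path $J$. A chord of $Z$ cannot meet the interior of $J$. It cannot join $w_1$ to $w_h$, since $\G[W]$ is a path. Any other chord would shorten $Z$. Hence $Z$ is induced.

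Since $J$ is an induced path, $Z$ has a node outside $J$, and that node carries a pebble. All holes are on $Z$, and each of $\alpha,\alpha'$ is on $Z$ or adjacent to it. Lemma~\ref{lem:local}(ii) applies.
\end{proof}

\begin{lemma}\label{lem:many}
Slide classes of partial states with $h$ holes correspond bijectively to choices of a multiset of $m_t$ values for every cell $t$. Two distinct pebbles meet if and only if their cells are equal or adjacent.
\end{lemma}
\begin{proof}
If $m_t\geq1$, use (F) to put all holes in $R_t$ so that the $m_t$ occupied nodes of $R_t$ form a connected set. By (\ref{Pi}) and Lemma~\ref{lem:meet}, adjacent pebbles of this set are exchangeable. Hence slides realize every permutation of $\Pi_t$ while returning all other pebbles to their places. If $m_t\geq2$, it follows that any two pebbles of $\Pi_t$ meet.

The multiset of values on $\Pi_t$ is invariant under slides. Given two partial states with the same multisets, slide them to the same occupied set. The cell of a pebble depends only on its position and on the occupied set. So the two partial states differ by permutations within the sets $\Pi_t$, and they are slide equivalent. Every choice of multisets occurs, since values can be given to the pebbles freely.

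Finally, let $t,u$ be adjacent cells of positive weight, and put all holes on the gate $J$ between them. By (\ref{Pi}) and connectedness of the regions, some pebble of $\Pi_t$ and some pebble of $\Pi_u$ are adjacent to $J$. Sliding one along $J$ makes them adjacent. After permuting within the two cells, the same holds for any such pair. No other pairs meet, by Lemma~\ref{lem:meet}.
\end{proof}

\subsection*{A.5 Completion of the Proofs}
\noindent{\it Proof of Theorem \ref{thm:count}(ii).} Let $h\geq2$. By Lemma~\ref{lem:many}, a class with $h$ holes is reduced exactly when each cell has distinct values and adjacent cells have no value in common. There are $N_h$ such classes. Add the $N_1$ classes with one hole and the $\PP(\G,q)$ classes with none, and apply Lemma~\ref{lem:red}. \hfill$\square$

\medskip\noindent{\it Proof of Theorem \ref{thm:cons}(i).} Let $v$ have degree $\Delta\geq q+1$. A reduced local state on a block $B\ni v$ uses at least $\deg_B(v)$ values: one for a bridge, at least two for a cycle, and $|B|-1$ otherwise. The blocks at $v$ would therefore need at least $\Delta$ different values, so $N_1=0$.

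For $h\geq2$ we claim that $N_h=\binom q{n-h}$. Since $\Delta\geq3$, the node $v$ lies in a core $K$. The claim is clear if $K$ is the only cell of positive weight. Otherwise $d_K\geq1$, and $\Delta\leq|K|-1+d_K$ gives
\[
m_K\geq|K|+d_K-2\geq\Delta-1\geq q .
\]
Only leaves of $T_h$ can have weight zero, so some neighbour of $K$ has positive weight. Then $N_h=0$ and $n-h>q$, which proves the claim.

As $n\geq q+2$, summing over $h$ gives (\ref{generic}). The proper states are singleton classes, so the other states form $2^q-1$ classes. The set of values used is constant on each class, and every nonempty set is used by some state that is not proper. These sets therefore label the remaining classes.

Now let $\G$ be a tree with $n\geq q+2$ and maximum degree at most $q$. Placing each value of a nonempty set once gives a reduced partial state with at least two holes, so $\sum_{h\geq2}N_h\geq2^q-1$. Moreover, $N_1$ counts the proper edge colourings of the tree with $q$ colours, and is positive. Thus (\ref{generic}) fails. \hfill$\square$

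\medskip\noindent{\it Proof of Theorem \ref{thm:cons}(ii) and (iii).} Sections A.2--A.4 give polynomial tests for whether two pebbles meet. So $x^*$ and $y^*$ can be computed, with fewer than $n$ erasures each. If they have different numbers of holes, the states do not communicate. Otherwise we test slide equivalence as follows.
\begin{itemize}
\item With no holes, test equality. On a cycle with holes, compare the cyclic words.
\item With one hole, move both holes to the same node and compare the local states. Each comparison involves only a cyclic word, a set of values and a parity, or a fixed table for $\theta_0$.
\item With several holes, compare the value sets of the cells.
\end{itemize}

The numbers $\nu_k(q)$, $w_B(j)$ and $N_h$ for $h\geq2$ are computed directly. For $N_1$, root the block tree at a node $r$, and define $e(B)$ with respect to $r$. For $0\leq a\leq\min(q,n)$, let $F_v(a)$ count the admissible choices of local classes for all blocks below $v$, when a given set of $a$ values is forbidden in the blocks with $e(B)=v$. Put $F_v(a)=0$ for $a>q$. By Lemma~\ref{lem:one},
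\[
F_v(a)=\sum_{s=0}^{n} s!\binom{q-a}{s}\,[z^s]\prod_{B:\,e(B)=v}\Bigg(\sum_{j=1}^{|B|-1}\frac{w_B(j)z^j}{j!}\prod_{u\in B\setminus\{v\}}F_u(j)\Bigg),
\]
where $[z^s]$ extracts a coefficient, and $N_1=F_r(0)$. This takes polynomially many operations on numbers of polynomial bit length, which proves (ii).

For each fixed $q\geq3$, computing $\PP(\G,q)$ is \#P-hard \cite{JVW}. It remains so for connected graphs, since $\PP$ is multiplicative over components. By (ii), this problem reduces to computing $\chi_q(\G)$, which proves (iii). \hfill$\square$

\end{document}
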